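# On the Limits of Computing Private Signals Under Boundedly Rational User Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner sends private messages, drawn from finite sets, to drivers who accept any path whose expected travel time is within $\epsilon$ of the best. The goal is to minimize the worst-case social cost. With affine costs, unit demand and travel times at most one, designing as if drivers were rational loses at most $\sqrt\epsilon+\epsilon$. We prove that no algorithm, whatever its running time, guarantees a loss of $r(\epsilon)\sqrt\epsilon$ for a computable $r$ tending to zero, even on acyclic networks with five trips. With convex piecewise affine costs, no algorithm approximates the optimum within any constant factor. On parallel roads with general piecewise affine costs, the optimum cannot be computed to arbitrary precision. In each case no computable number of messages reaches the stated accuracy, so the revelation principle has no effective substitute. The proofs rely on the undecidability of subgroup tests.

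## 1. Introduction

A planner who observes the state of a road network can reduce congestion by choosing what drivers learn about it (Das et al., 2017). When drivers minimize their expected travel time exactly, the theory is well understood. The potential of Beckmann et al. (1956) makes the User Equilibrium (UE) essentially unique, it suffices to recommend a path to each driver, and the design reduces to a finite-dimensional program (Zhu and Savla, 2022; Koessler et al., 2023). Signaling can be NP-hard in this setting (Bhaskar et al., 2016), but enough computation always solves it.

Massicot and Langbort (2024) replaced UE with Boundedly Rational User Equilibria (BRUE), in which drivers tolerate a delay $\epsilon$ (Di et al., 2013), and had the planner guard against the worst of them. They studied public signals, proposed UE as a proxy for design, and showed that its error on a fixed network is of order $\epsilon$. They left private signals open, noting that the revelation principle fails. For a single approximately best-responding receiver, this failure is manageable: Yang and Zhang (2024) still obtain exact algorithms and an approximation scheme. With several receivers, designing against the worst equilibrium is known to involve higher-order beliefs (Mathevet et al., 2020). In routing, however, exact equilibria all have the same cost, so any such difficulty must come from the tolerance alone.

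We show that the tolerance makes optimal private signaling uncomputable, and for affine costs we locate the accuracy at which this happens. The UE proxy is accurate to order $\sqrt\epsilon$ uniformly over normalized networks, and no algorithm improves this order by a computable factor. A kink in the costs rules out every constant-factor approximation. Uncomputability persists on parallel roads when the costs may be nonconvex.

Our source of undecidability is the refutation of the Aldous–Lyons conjecture by Bowen et al. (2024, 2025), which builds on Ji et al. (2020). We construct networks in which the messages of every good policy can be grouped into the points of a finite set on which a free group acts with prescribed local behavior. The grouping adapts an idea of Kun (2016).

Section 2 sets up the model and Section 3 states the results. Section 4 describes the reduction and the intuition behind it. The proofs are in the appendix.

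## 2. Formal model

### 2.1 Stochastic networks

A *stochastic network* consists of a directed graph, trips $i$ with demands $d_i>0$ and path sets $\mathcal P_i$, a prior $\nu$ on a finite set of states $\Omega$, and edge costs $c_e(\cdot,\omega)$ that are continuous, nonnegative and nondecreasing. The cost $c_P$ of a path is the sum of its edge costs, and the social cost of a flow $f$ is $\sum_e f_ec_e(f_e,\omega)$.

A network is *normalized* if its total demand is one and every path costs at most one in every state under every feasible flow. Inputs to algorithms have rational data, and piecewise affine costs have finitely many pieces.

### 2.2 Private signals and bounded rationality

**Definition 1.** A *policy* $\pi$ consists of a random scenario $s$ with finitely many values, which determines a state $\omega\sim\nu$, and of a distribution $\sigma_i(\cdot\mid s)$ on a finite message set $X_i$ for each trip. In scenario $s$, a fraction $\sigma_i(x\mid s)$ of trip $i$ receives $x$.

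Drivers know the policy and see only their own message. We write $x_i$ for the message of a random driver of trip $i$, take the $x_i$ independent given $s$, and discard messages of probability zero. A policy is *public* if all drivers always receive the same message.

**Definition 2.** A *profile* gives each $x\in X_i$ a distribution $y(x)$ on $\mathcal P_i$. It induces the flows $f_P(s)=d_i\sum_x\sigma_i(x\mid s)y_P(x)$. It is an *$\epsilon$-BRUE* if $y_P(x)>0$ implies
$$\mathbb E[c_P\mid x_i=x]\le\mathbb E[c_{P'}\mid x_i=x]+\epsilon\qquad\text{for all }P'\in\mathcal P_i.$$

Let $\Psi_\epsilon(\pi)$ be the supremum of the expected social cost over all $\epsilon$-BRUE. The planner's value is
$$V_\epsilon=\inf_\pi\Psi_\epsilon(\pi).$$

## 3. What the planner can compute

### 3.1 The UE proxy

**Proposition 3.** *(a) For piecewise affine costs, one can compute $V_0$, a policy attaining it, and the infimum of $\Psi_\epsilon$ over public policies.*

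*(b) For affine costs and unit total demand, every policy satisfies*
$$\Psi_0(\pi)\le\Psi_\epsilon(\pi)\le\Psi_0(\pi)+\sqrt{\epsilon\Psi_0(\pi)}+\epsilon.$$

Both parts follow from standard arguments. Square-root estimates for deterministic networks appear in Wu and Möhring (2020) and Cheng and Jiang (2026). On a normalized affine network, the optimal policy for rational drivers is thus within $\sqrt\epsilon+\epsilon$ of $V_\epsilon$.

### 3.2 The order of the proxy cannot be improved

**Theorem 4.** *Let $r:\mathbb Q_{>0}\to\mathbb Q_{>0}$ be computable, with $r(\epsilon)\to0$ as $\epsilon\to0$. Take as input a rational $\epsilon>0$ and a normalized acyclic network with five trips and affine costs.*

1. *No algorithm always returns $V_\epsilon$ within $r(\epsilon)\sqrt\epsilon$.*
2. *No computable function of the input bounds the number of messages needed to achieve $\Psi_\epsilon(\pi)\le V_\epsilon+r(\epsilon)\sqrt\epsilon$. In particular, no algorithm always outputs such a policy.*

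For instance, an accuracy of $\sqrt\epsilon/\log\log(1/\epsilon)$ is out of reach for small $\epsilon$.

### 3.3 Costs with a kink

**Theorem 5.** *Fix rationals $\epsilon>0$ and $\alpha>1$. Consider acyclic networks with five trips, convex piecewise affine costs and $V_\epsilon>0$. No algorithm approximates $V_\epsilon$ within a factor $\alpha$, and no computable function of the network bounds the number of messages needed to achieve $\Psi_\epsilon(\pi)\le\alpha V_\epsilon$.*

Definitions 1 and 2 extend to Borel spaces of scenarios and messages, with measurable profiles. Such policies can beat all finite ones by a wide margin.

**Corollary 6.** *For all rational $\epsilon>0$ and $\alpha>1$, some network as in Theorem 5 has a Borel policy of worst-case cost at most $V_\epsilon/\alpha$.*

### 3.4 Parallel roads

**Theorem 7.** *Fix a rational $\epsilon>0$. Take as input a rational $\eta>0$ and a network of parallel roads with one trip, unit demand and piecewise affine costs, not necessarily convex. No algorithm always returns $V_\epsilon$ within $\eta$, and no computable function of the input bounds the number of messages needed to achieve $\Psi_\epsilon(\pi)\le V_\epsilon+\eta$.*

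In all three theorems the numbers of edges and states are unbounded.

## 4. Encoding a group action in a network

### 4.1 An undecidable problem

Let $F$ be a finitely generated free group, $A\subset F$ a ball of radius at least one around the identity $1$, and $\mathcal D$ a family of subsets of $A$. An *$F$-set* is a nonempty set on which $F$ acts. A point $z$ of it is *valid* if $\{a\in A:az=z\}\in\mathcal D$.

**Theorem 8** (Bowen et al., 2024, 2025). *From a Turing machine one can compute $F,A,\mathcal D$ and a rational $\gamma>0$ with the following property. If the machine halts, some finite $F$-set has only valid points. Otherwise, at least a fraction $\gamma$ of the points of every finite $F$-set are invalid.*

This combines Theorem 7.3 of the first article with Theorem 1.1 of the second. The ball $A$ contains the words of their subgroup test, $\mathcal D$ consists of the subsets passing all its challenges, and $\gamma$ comes from their explicit soundness bound. From now on, $O(\cdot)$ hides constants computable from $(A,\mathcal D)$. They never depend on the number of messages.

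### 4.2 Coherent messages

Let $\mathcal C$ be a set of $|A|$ colors. A *label* is a map $\chi:A\to\mathcal C$ with $\{a:\chi(a)=\chi(1)\}\in\mathcal D$. We assume that the set $\Lambda$ of labels is nonempty, since otherwise we know that the machine does not halt. Put
$$Q=\{q\in A^3:q_3q_2q_1=1\},\qquad\Omega=Q\times\mathcal C^2,\qquad\omega=(q,k_1,k_2).$$
Indices $i\in\{1,2,3\}$ are read cyclically. We use two kinds of families of events.

- $\mathcal W_i$ consists of the events $\{q_i=a\}$ for $a\in A$, together with $\{k_1=k_2\}$ when $i=1$.
- $\mathcal S_1$ consists of the events $\{k_1=\chi(1),\,k_2=\chi(q_1)\}$ for $\chi\in\Lambda$. The family $\mathcal S_2$ consists of the events $\{k_2=k\}$ for $k\in\mathcal C$, and $\mathcal S_3=\{\Omega\}$.

**Definition 9.** A law of $(\omega,x_1,x_2,x_3)$, with $x_i$ in a finite set $X_i$, is *$\eta$-coherent* if the following hold for each $i$.

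- **(C1)** Every map $p:X_i\to Q$ has $\mathbb P(q=p(x_i))\le1/|Q|+\eta$.
- **(C2)** Some map $\Sigma:X_i\to\mathcal S_i$ has $\mathbb P(\omega\notin\Sigma(x_i))\le\eta$.
- **(C3)** For every $\phi:Q\times X_{i-1}\to\{0,1\}$ and $W\in\mathcal W_i$, the function $m(x_i)=\mathbb E[\phi(q,x_{i-1})\mid x_i]$ satisfies $\mathbb E[|m(x_i)-u(x_{i+1})|\mathbf 1_W]\le\eta$ for some function $u$.

Condition (C3) says that, on $W$, trip $i+1$ knows what trip $i$ believes about trip $i-1$.

**Example 10 (the ideal law).** Let $Z$ be a finite $F$-set of valid points. Color it greedily with $\mathcal C$ so that $z$ and $az$ have different colors whenever $a\in A$ and $az\ne z$. Then the color of $az$, as a function of $a$, is a label $\chi_z$. Draw $q\in Q$ and $x_1\in Z$ uniformly and independently. Set $x_2=q_1x_1$ and $x_3=q_2x_2$, and let $k_1,k_2$ be the colors of $x_1,x_2$. Each $x_i$ is independent of $q$, and on each $W\in\mathcal W_i$ it is a function of $x_{i+1}$. This law is $0$-coherent.

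The converse holds approximately, however numerous or noisy the messages are.

**Lemma 11.** *If an $\eta$-coherent law exists with $\eta>0$, then some $F$-set with at most $|X_1|$ points has a fraction $O(\eta^{1/4})$ of invalid points.*

### 4.3 Detecting incoherence

Let $1/\delta$ be an integer and $\Gamma=\{0,\delta,\dots,2\}$. A *declaration* is a triple $\theta=(\phi,p,\lambda)\in\{0,1\}^Q\times Q\times\Gamma$. Its *score* is
$$\operatorname{sc}(\theta,\omega)=\lambda-\phi(q)+\mathbf 1_{p=q}-1/|Q|\in[-2,3].$$
Trip $i$ draws $\theta_i=(\phi_i,p_i,\lambda_i)$ as an independently randomized function of $x_i$. The total score is $S=\sum_i\operatorname{sc}(\theta_i,\omega)$.

For $b=((u_W)_W,\Sigma)$ in $\mathcal B_i=\Gamma^{\mathcal W_{i-1}}\times\mathcal S_i$, put
$$h_i(\theta,b,\omega)=\phi(q)+\frac15\Big(\sum_{W\in\mathcal W_{i-1}}|\lambda-u_W|\mathbf 1_{\omega\in W}+\mathbf 1_{\omega\notin\Sigma}\Big).$$
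Each state lies in at most two events of $\mathcal W_{i-1}$, so $0\le h_i\le2$. The *ceiling* of a message is
$$\ell_i(x_i)=\min_{b\in\mathcal B_i}\mathbb E[h_i(\theta_{i-1},b,\omega)\mid x_i].$$
Declarations are *admissible* if $\lambda_i\le\ell_i(x_i)$ almost surely for all $i$. Uncertainty about the previous trip raises the ceiling, and with it the attainable score.

**Lemma 12.** *(a) Let $\bar\lambda_i(x)$ be the largest value of $\lambda_i$ that message $x$ declares with positive probability. Under the ideal law, all declarations satisfy $\mathbb ES\le\sum_i\mathbb E[\bar\lambda_i-\ell_i]$.*

*(b) If $\mathbb ES\le20\delta$ for all admissible declarations, then the law is $111\delta$-coherent.*

### 4.4 From scores to travel times

Bounded rationality enforces ceilings. Give trip $i$ one route of cost $h_i$ for each $b$, and routes of cost $\epsilon+\lambda$ for each declaration. A declaration is then tolerated exactly when $\lambda\le\ell_i$. A fourth trip reads the score and tolerates a detour only when the score is high.

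The detour adds a tiny delay to each of $N$ edges, and a fifth trip crosses them all. This last device is the one behind the chain of Wheatstone networks of Massicot and Langbort (2024). With affine costs, the harm is of order $N$ and travel times are of order $N^2$, which explains the square root in Theorem 4.

**Proposition 13.** *From the data of Theorem 8 one can compute rationals $C_0,C_1>0$, a finite list of priors and, for each $N\ge1$, two acyclic five-trip networks with demands independent of $N$. The first has convex piecewise affine costs and baseline $B_N=0$. The second has affine costs, path costs at most $C_0N^2$, and a computable baseline $B_N$. In both, with $\epsilon=3$:*

*(a) If some finite $F$-set has only valid points, then $V_\epsilon\le B_N+C_0$ for one of the listed priors.*

*(b) If, for any prior, a policy has $\Psi_\epsilon(\pi)<B_N+C_1N$, then some $F$-set with at most $|X_1|$ points has a fraction less than $\gamma$ of invalid points.*

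## 5. Conclusion

Private signals and bounded rationality each leave the planner's problem computable, but their combination does not. For normalized affine networks this supports the UE proxy, since no algorithm has a worst-case error of computably smaller order. We do not know whether the constant in front of $\sqrt\epsilon$ can be improved, nor whether $V_\epsilon$ is computable when the roads are parallel and the costs are also affine.

## References

- Abért, M., Glasner, Y., Virág, B. (2014). Kesten's theorem for invariant random subgroups. *Duke Math. J.* 163.
- Beckmann, M., McGuire, C., Winsten, C. (1956). *Studies in the Economics of Transportation.*
- Bhaskar, U., Cheng, Y., Ko, Y.K., Swamy, C. (2016). Hardness results for signaling in Bayesian zero-sum and network routing games. *ACM EC.*
- Bowen, L., Chapman, M., Lubotzky, A., Vidick, T. (2024). The Aldous–Lyons conjecture I: subgroup tests. arXiv:2408.00110.
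- Bowen, L., Chapman, M., Vidick, T. (2025). The Aldous–Lyons conjecture II: undecidability. arXiv:2501.00173.
- Cheng, Y., Jiang, T. (2026). How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234.
- Das, S., Kamenica, E., Mirka, R. (2017). Reducing congestion through information design. *Allerton.*
- Di, X., Liu, H., Pang, J.-S., Ban, X. (2013). Boundedly rational user equilibria (BRUE): mathematical formulation and solution sets. *Transp. Res. B* 57.
- Ji, Z., Natarajan, A., Vidick, T., Wright, J., Yuen, H. (2020). MIP\*=RE. arXiv:2001.04383.
- Kechris, A., Solecki, S., Todorcevic, S. (1999). Borel chromatic numbers. *Adv. Math.* 141.
- Koessler, F., Scarsini, M., Tomala, T. (2023). Convergence and correlation in large games. arXiv:2107.06312.
- Kun, G. (2016). On sofic approximations of property (T) groups. arXiv:1606.04471.
- Massicot, O., Langbort, C. (2024). On network congestion reduction using public signals under boundedly rational user equilibria. arXiv:2406.00295.
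- Mathevet, L., Perego, J., Taneva, I. (2020). On information design in games. *J. Polit. Econ.* 128.
- Wu, Z., Möhring, R. (2020). A sensitivity analysis for the price of anarchy in non-atomic congestion games. arXiv:2007.13979.
- Yang, K., Zhang, H. (2024). Computational aspects of Bayesian persuasion under approximate best response. arXiv:2402.07426.
- Zhu, Y., Savla, K. (2022). Information design in nonatomic routing games with partial participation. *IEEE Trans. Control Netw. Syst.* 9.

## Appendix A. Proofs

A coupling of two finite probability spaces defines a *Markov operator* by conditional expectation. Its adjoint conditions in the other direction. For operators we use the norm $\|T\|=\max_{|\phi|\le1}\|T\phi\|_1$. It is invariant under adjoints and does not increase under composition with Markov operators.

We also use a standard *repair*. Suppose the marginals of a measure on a product of two or three finite sets are within $\eta$ of given probability measures in total variation. Then the measure is within $O(\eta)$ of a coupling of them: scale down the overweight slices one coordinate at a time, then add the normalized product of the deficits.

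### A.1 Proof of Proposition 3

Write $\langle u,v\rangle=\mathbb E\sum_eu_ev_e$. Minimizing the expected potential gives a $0$-BRUE, with flow $f$. If $g$ is the flow of an $\epsilon$-BRUE and the total demand is one, then
$$\langle c(g),g-f\rangle\le\epsilon,\qquad\langle c(f),g-f\rangle\ge0.\tag{1}$$

(b) If $a$ denotes the slopes, (1) gives $\langle a(g-f),g-f\rangle\le\epsilon$. By Cauchy–Schwarz,
$$\langle c(g),g\rangle-\langle c(f),f\rangle=\langle c(g),g-f\rangle+\langle a(g-f),f\rangle\le\epsilon+\sqrt{\epsilon\langle c(f),f\rangle}.$$
The lower bound holds because every $0$-BRUE is an $\epsilon$-BRUE.

(a) For $\epsilon=0$, (1) and monotonicity give $c(g)=c(f)$ and equal social costs. Replacing each driver's message by the path taken preserves the equilibrium, hence $\Psi_0$. By Carathéodory's theorem, $2+\sum_i|\mathcal P_i|^2$ scenarios per state preserve the cost and the obedience inequalities (compare Koessler et al., 2023, Lemma 1). What remains is a compact semialgebraic program, which quantifier elimination solves.

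For public policies, the worst-case cost is a semialgebraic function of the posterior. Its convex envelope requires only $|\Omega|+1$ posteriors, so quantifier elimination applies again. ∎

### A.2 Almost idempotent Markov operators

The greedy choice of smallest sets in the next proof follows Kun (2016).

**Lemma 14.** *Let $T$ be a self-adjoint Markov operator on a finite probability space $(X,\mu)$, with $\|T^2-T\|\le\eta$ and $\eta>0$. Then the conditional expectation $E$ onto some partition satisfies $\|T-E\|\le58\eta^{1/4}$.*

*Proof.* Let $(x,x')$ follow the coupling of $T$, and put $\beta=\eta^{1/4}$. For $g=T\phi$ with $|\phi|\le1$,
$$\mathbb E(g(x)-g(x'))^2=2\langle g,g-Tg\rangle\le2\eta.\tag{2}$$

Choose cells $C_1,C_2,\dots$ successively. If $R_k$ is the set not yet covered, let $C_k\subset R_k$ be a nonempty set of least measure such that
$$\mathbb P(x\in C_k,\ x'\in R_k\setminus C_k)\le\beta\mu(C_k).$$
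Such a set exists, since $R_k$ qualifies. The points $x,x'$ lie in different cells with probability at most $2\beta$. Hence $\|ET-E\|=\|TE-E\|\le4\beta$.

Suppose $h\ge0$ and $\mu(h>0)<\mu(C_k)$. Apply minimality to the sets $R_k\cap\{h>u\}$ and integrate over $u$. This gives
$$\beta\,\mathbb E[h\mathbf 1_{C_k}]\le\mathbb E|h(x)-h(x')|.\tag{3}$$

Let $\rho_k=(2T\mathbf 1_{C_k}-1)^+$. These functions have disjoint supports, and the support of $\rho_k$ has measure less than $2\mu(C_k)$. Averaging (2) over $\phi=\sum_k\pm\mathbf 1_{C_k}$ with random signs gives $\mathbb E\sum_k(\rho_k(x)-\rho_k(x'))^2\le8\eta$. At most two terms of the sum are nonzero, so
$$\mathbb E\sum_k|\rho_k(x)-\rho_k(x')|\le4\sqrt\eta.$$

Fix $g$ as in (2), and let $b_k\in[-1,1]$ be a median of $g$ on the support of $\rho_k$. Both functions $h=\rho_k(g-b_k)^\pm$ satisfy (3), as well as
$$|h(x)-h(x')|\le2|\rho_k(x)-\rho_k(x')|+\rho_k(x)|g(x)-g(x')|.$$
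Summing over $k$ and both signs yields $\sum_k\mathbb E[\rho_k|g-b_k|\mathbf 1_{C_k}]\le19\beta$. Moreover $1-\rho_k\le2(1-T\mathbf 1_{C_k})$, so $\sum_k\mathbb E[(1-\rho_k)\mathbf 1_{C_k}]\le4\beta$. Thus $g$ is within $27\beta$ in $L^1$ of a function constant on cells, and $\|T-ET\|\le54\beta$. ∎

### A.3 Proof of Lemma 11

*Preparation.* By (C1), each pair $(q,x_i)$ is within $O(\eta)$ of being independent with $q$ uniform. For each value of $q$, repair the law of $(x_1,x_2,x_3)$ so that this holds exactly, keeping the law of each $x_i$. Let $\chi_{x_1}$ be the label given by (C2), and redefine $k_1=\chi_{x_1}(1)$ and $k_2=\chi_{x_1}(q_1)$. The joint law moves by $O(\eta)$, and so does each $m$ of (C3) in $L^1$. The new law is therefore $O(\eta)$-coherent.

*Grouping messages.* For $p\in Q$, define the Markov operator
$$K_i^p\phi=\mathbb E[\phi(x_i)\mid x_{i+1},q=p].$$
An *estimate* on $X_i$ is a function $K^p_{i-1}\phi$ with $p\in Q$ and $|\phi|\le1$. By linearity and convexity, (C3) holds for every estimate $m$, with error $O(\eta)$.

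Each $W\in\mathcal W_i$ contains an event $\{q=p\}$, and conditioning on it shows that $\|u-K_i^pm\|_1=O(\eta)$. Hence
$$\mathbb E\big[|m(x_i)-K_i^pm(x_{i+1})|\mathbf 1_W\big]=O(\eta)\quad\text{whenever }\{q=p\}\subset W\in\mathcal W_i.\tag{4}$$

Fix $p$. Since $K_i^pm$ is again an estimate, we may apply (4) twice. Given $q=p$, the variable $m(x_i)$ is thus within $O(\eta)$ in $L^1$ of a function of $x_{i+2}=x_{i-1}$. Consequently $T=K^p_{i-1}(K^p_{i-1})^*$ satisfies $\|Tm-m\|_1=O(\eta)$ for every estimate $m$. Each $T\phi$ with $|\phi|\le1$ is an estimate, so $\|T^2-T\|=O(\eta)$.

Lemma 14 now gives a partition $Y_i$ of $X_i$. Write $y_i$ for the cell of $x_i$, and call a quantity *negligible* if it is $O(\eta^{1/4})$. Up to negligible $L^1$ error, every estimate is a function of $y_i$, and every function of $y_i$ bounded by one is an estimate.

*Maps between cells.* Fix $W\in\mathcal W_i$. By (4), for every $g:Y_i\to\{\pm1\}$, the variable $g(y_i)$ is negligibly far on $W$ from a function of $y_{i+1}$. Condition on $W$ and let $y_i'$ be an independent copy of $y_i$ given $y_{i+1}$. Then $\mathbb E|g(y_i)-g(y_i')|$ is negligible, and its average over $g$ equals $\mathbb P(y_i\ne y_i')$. Choosing the most likely cell gives a map $\alpha_W:Y_{i+1}\to Y_i$ such that $y_i=\alpha_W(y_{i+1})$ on $W$, outside a negligible event.

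Write $\alpha_i^a$ for the map attached to $\{q_i=a\}$. It carries the law of $y_{i+1}$ to that of $y_i$ up to negligible error. Equality outside a negligible set, denoted $\doteq$, is therefore compatible with composition of these maps.

Conditioning on $q=p$ gives $\alpha_1^{p_1}\alpha_2^{p_2}\alpha_3^{p_3}\doteq\mathrm{id}$, and likewise for the cyclic rotations. Each $\alpha_i^a$ thus has an inverse $\beta_i^a$ in the sense of $\doteq$. If $a,b,ba\in A$, comparing the triples $(a,b,(ba)^{-1})$ and $(ba,1,(ba)^{-1})$ gives
$$\beta_2^b\beta_1^a\doteq\beta_2^1\beta_1^{ba}.$$
The case $a=1$ reads $\beta_2^b\doteq\beta_2^1\beta_1^b\alpha_1^1$. Substituting it back shows that the maps $g_a=\alpha_1^1\beta_1^a$ satisfy $g_bg_a\doteq g_{ba}$ and $g_1\doteq\mathrm{id}$.

For each generator $a$, the map $g_a$ is injective outside a negligible set, so it agrees there with a permutation of $Y_1$. These permutations define an action of $F$. By induction on word length, $ay\doteq g_a(y)$ for all $a\in A$.

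*Validity.* The statements of this paragraph hold outside negligible events. Since $\{k_1=k_2\}$ contains $\{q_1=1\}$, its map agrees with $\alpha_1^1$. Conditioning on $q_1=a$, we find that $\chi_{x_1}(a)=\chi_{x_1}(1)$ implies $y_1=\alpha_1^1\beta_1^a(y_1)=ay_1$.

Conversely, (C2) gives a color $k(x_2)$ equal to $\chi_{x_1}(q_1)$. The indicators of its values are then close to estimates, so $k(x_2)=\bar k(y_2)$ for some function $\bar k$. Hence $\chi_{x_1}(a)=\bar k(\beta_1^ay_1)$. If $ay_1=y_1$, then $\beta_1^ay_1=\beta_1^1y_1$, and so $\chi_{x_1}(a)=\chi_{x_1}(1)$. Since $\chi_{x_1}$ is a label, $y_1$ is valid.

*Uniform weights.* We finish with the usual level-set argument. Let $\mu$ be the law of $y_1$ and $Y^u=\{y:\mu(y)>u\}$, so that $\int_0^\infty|Y^u|\,du=1$. Call $y\in Y^u$ *spoiled* if it is invalid or $Ay\not\subset Y^u$. The number of spoiled points integrates to at most
$$\mu(\text{invalid points})+\sum_{a\in A}\sum_y|\mu(y)-\mu(ay)|,$$
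which is negligible. Some nonempty $Y^u$ therefore has a negligible fraction of spoiled points. Restrict each generator to a partial bijection of $Y^u$ and complete it to a permutation. Since $A$ is a ball, its elements act on unspoiled points as before, and these points remain valid. ∎

### A.4 Proof of Lemma 12

(a) Under the ideal law, $\mathbb P(p_i=q)=1/|Q|$. The message $x_{i+1}$ determines an event of $\mathcal S_{i+1}$ containing $\omega$. It also determines $x_i$ on each $W\in\mathcal W_i$, so we may take $u_W=\bar\lambda_i(x_i)$ in the ceiling. This gives
$$\mathbb E\ell_{i+1}\le\mathbb E\phi_i(q)+\tfrac25\mathbb E[\bar\lambda_i-\lambda_i].$$
Thus $\mathbb E[\lambda_i-\phi_i(q)]\le\mathbb E[\bar\lambda_i-\ell_{i+1}]$, and we sum over $i$.

(b) Fix $i,\phi,m$ as in (C3), and let $\lfloor\cdot\rfloor$ round down to $\Gamma$. Let each $p_j$ be a most likely value of $q$ given $x_j$. The declarations
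$$\theta_{i-1}=(\phi(\cdot,x_{i-1}),p_{i-1},0),\qquad\theta_i=(0,p_i,\lfloor m\rfloor),\qquad\theta_{i+1}=(0,p_{i+1},\lfloor\ell_{i+1}\rfloor)$$
are admissible because $\ell_i\ge m$. Since $\mathbb Em=\mathbb E\phi(q,x_{i-1})$, the hypothesis gives
$$\mathbb E\ell_{i+1}+\sum_j\big(\mathbb P(p_j=q)-1/|Q|\big)\le22\delta.$$
All terms are nonnegative, which proves (C1). Expanding $5\,\mathbb E\ell_{i+1}\le110\delta$ proves (C2) for trip $i+1$, and (C3) with a further rounding error $\delta$. ∎

### A.5 Proof of Proposition 13

Choose $\delta$ so small that Lemma 11, applied with $\eta=111\delta$, gives an invalid fraction below $\gamma$. Put $\bar b=\max_i|\mathcal B_i|$ and $J=4\bar b+10$.

*Trips 1, 2 and 3.* These have unit demand. For each $i$, build a grid with one column for each $b\in\mathcal B_i$ and $4\bar b/\delta$ rows for each declaration. Columns run downward and are routes of trip $i$. Rows run rightward and are routes of trip $i-1$. A row of declaration $\theta$ and the column $b$ meet in one shared edge, of cost $h_i(\theta,b,\omega)f$. Consecutive shared edges of a row or column are joined by edges of constant cost $J$.

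Each route starts with a constant-cost edge from its trip's origin. For a large constant $D$, choose these costs so that the constant terms total $D$ along a column and $D+3+\lambda-\delta$ along a row.

Each route $P$ ends with a *meter* edge of cost $\tau w_P(\omega)f$, followed by a free edge to its trip's destination. Destinations have no outgoing edges. Let $M$ be twice the number of rows of a grid, and fix a declaration $\theta^0$ with $\lambda=0$. Set
$$w_P=M+2+\operatorname{sc}(\theta,\cdot)\ \text{ for a row of declaration }\theta,\qquad w_P=2+\operatorname{sc}(\theta^0,\cdot)\ \text{ for a column}.$$
Take $\tau=\delta/(8M+40)$, so that a meter carrying flow at most $4$ costs at most $\delta/2$.

*Trips 4 and 5.* Trip 5 has unit demand and a single path. It consists of $N$ edges of cost $H(f-1)^+$, separated by free edges.

Trip 4 has a demand $\kappa\le1$ such that $\kappa\sum_P\max w_P\le\delta$, and we set $H=\tau\delta N/\kappa$. Its *survey route* visits all meters in turn, through links of cost $D+J$. Let $D'$ be the total constant cost of this route. Its *detours* begin with a common edge of cost
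$$D'+3+\tau(3M+6+9\delta).$$
Free edges lead from there to the tail of each of the $N$ edges of trip 5, and from their heads to the destination of trip 4.

This defines the first network. For the second, replace $H(f-1)^+$ by $Hf$, add $H$ to the first edge of the survey route, and put $B_N=HN+H\kappa$. Since $f\ge1$ on the $N$ edges, this raises the survey route and each one-edge detour by $H$, and longer detours by more. The analysis below therefore applies to both networks, and we omit the shift. Both graphs are acyclic, and path costs grow at most quadratically in $N$.

*Only rows and columns are used.* Any other path of trips 1–3 either uses a survey link, or crosses a whole grid and makes at least one extra step. It costs at least $D+J$. A row never costs more than $D+6+4\bar b$, so no $3$-BRUE uses such a path.

Assign the declaration $\theta^0$ to the drivers on columns, and let $f_i^{\rm col}$ be their mass in trip $i$. Put
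$$R(s)=\mathbb E[S\mid s]-M\sum_if_i^{\rm col}(s)\le9.$$
The survey route costs $D'+\tau(3M+6+R)$, plus a term in $[0,\tau\delta]$ due to its own flow.

*Proof of (a).* List finitely many rational priors such that every distribution $\nu^0$ on $\Omega$ satisfies $\nu\ge(1-\delta/9)\nu^0$ for some listed $\nu$. Take for $\nu^0$ the law of $\omega$ in Example 10. With probability $1-\delta/9$, the planner draws the ideal law and tells $x_i$ to all of trip $i$, for $i\le3$. Otherwise these trips receive a separate message. Trips 4 and 5 learn nothing.

Consider any $3$-BRUE. A row costs at least $D+3+\lambda-\delta$. Since $0\le h_i\le2$, the best column has expected cost at most $D+\ell_i+M\,\mathbb E[f_i^{\rm col}\mid x_i]+\delta/2$. Hence
$$\bar\lambda_i\le\ell_i+M\,\mathbb E[f_i^{\rm col}\mid x_i]+3\delta/2.$$
By Lemma 12(a), $R$ has mean at most $9\delta/2$ on the ideal branch, and so $\mathbb ER\le11\delta/2$.

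In expectation, every detour then exceeds the survey route by at least $3+\tau(8\delta-\mathbb ER)>3$, so none is used. The social cost is $B_N$ plus terms bounded independently of $N$. We choose $C_0$ large enough for this bound and for the bound on path costs.

*Proof of (b).* Let $C_1=\tau\delta^2$. By Lemmas 11 and 12(b), it suffices to turn admissible declarations with $\mathbb ES>20\delta$ into a $3$-BRUE of cost at least $B_N+C_1N$.

Spread each declaration evenly over its rows and leave the columns empty. The shared edges of a row cost at most $\delta/2$ in total, so a used row costs at most $D+3+\lambda_i\le D+3+\ell_i$. Every path of trip $i$ has expected cost at least $D+\ell_i$. Trips 1–3 are thus in equilibrium, whatever trip 4 does.

Spread the messages of trip 4 with $\mathbb E[R\mid x_4]\ge10\delta$ evenly over the $N$ one-edge detours. Congestion adds at most $H\kappa/N=\tau\delta$ to each. These detours are therefore the cheapest ones, and they exceed the survey route by at most $3$ in expectation. All other messages take the survey route, which is their cheapest path.

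Since $\mathbb ER>20\delta$ and $R\le9$, the detouring messages have probability at least $\delta$. Trip 5 suffers an expected extra delay of at least $H\kappa\delta=C_1N$. ∎

### A.6 Proofs of Theorems 4 and 5 and Corollary 6

Given a machine, apply Theorem 8 and Proposition 13.

For Theorem 4, take the affine network. Divide its costs by $C_0N^2$ and rescale flows to unit total demand. The network is now normalized, with $\epsilon=3/(C_0N^2)$. The gap between the bounds in (a) and (b) becomes
$$\frac{C_1N-C_0}{(4+\kappa)C_0N^2}.$$
Its ratio to $\sqrt\epsilon$ has a positive limit, so a search finds an $N$ for which it exceeds $2r(\epsilon)\sqrt\epsilon$. Estimating $V_\epsilon$ for each listed prior would then decide whether the machine halts.

Now suppose that a computable number $k$ of messages sufficed for all the listed priors. By (a) and (b), the machine would halt if and only if some $F$-set with at most $k$ points had an invalid fraction below $\gamma$. Exhaustive search decides this, a contradiction.

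For Theorem 5, take the first network with $C_1N>\alpha^2C_0$, and multiply its costs by $\epsilon/3$. The same two arguments apply.

For Corollary 6, we use Theorem 1.10 of Bowen et al. (2024): the maximum value of a subgroup test over all invariant random subgroups is computable from above. This value is one for halting machines. It must also be one for some non-halting machine, since otherwise non-halting would be recursively enumerable.

Every invariant random subgroup of $F$ is the stabilizer of a random point in a measure-preserving action on a Borel probability space (Abért et al., 2014). For this machine we thus obtain an action in which almost every point is valid. A Borel graph of degree less than $|A|$ has a Borel coloring with $|A|$ colors (Kechris et al., 1999). Example 10 and the proof of Proposition 13(a) then apply unchanged, and give a Borel policy of cost at most $C_0$ for one of the listed priors. By (b), every finite policy costs at least $C_1N$. Choosing $N$ large and rescaling the costs completes the proof. ∎

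### A.7 Proof of Theorem 7

By scaling, take $\epsilon=1$. For a small rational $\delta$, put $\kappa=\delta^4$, $\xi=\delta^8$, $\tau=\delta^9$ and $\zeta=\tau^3$.

*States.* A single population must now stand in for several trips. There are four *slots* $i\in\{0,1,2,3\}$, and a *role* is a pair $r=(i,\chi)$ with $\chi\in\Lambda$. The states are the elements of $Q$, a symbol $\star$, and the roles. They are grouped into *sessions*:

- each $\{q\}$ is attended by slots 1, 2 and 3;
- $\{\star\}$ is attended by all four slots;
- the set $O_i$ of roles of slot $i$ is attended by slot $i$ alone.

Let $1/p_B$ be the number of slots attending session $B$. Let $n_i$ be the number of sessions that slot $i$ attends, and $n=\sum_in_i$. Given a distribution $\rho$ on $\Lambda$, the prior gives mass $1/(np_B)$ to each session $B$ and splits each $O_i$ according to $\rho$. For $r=(i,\chi)$, let $\mu_r$ be uniform on the states $r$, $\star$ and, if $i\ne0$, all of $Q$.

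*Tests.* A test $(i,L,j,L',W,B)$ has *writers*, the roles $\{i\}\times L$, and *readers*, the roles $\{j\}\times L'$. Here $W$ is a set of states and $B$ is a session that $i$ attends and $j$ does not. For $i\in\{1,2,3\}$, $a\in A$ and $k\in\mathcal C$, we use the following tests.

1. $(i,\Lambda,i+1,\Lambda,\{q:q_i=a\},O_i)$.
2. $(1,\{\chi:\chi(a)=k\},2,\{\chi:\chi(1)=k\},\{q:q_1=a\},O_1)$.
3. $(1,L_a,2,L_a,\{q:q_1\in\{1,a\}\},O_1)$, where $L_a=\{\chi:\chi(a)=\chi(1)\}$.
4. $(i,\Lambda,0,\Lambda,\{\star\},B)$, for $B=O_i$ and for each $B=\{q\}$.

*Roads.* For a role $r$ of slot $i$, a *toll* $t$ is a cost term $n_it$ in state $r$, and a *wall* at $u$ is a term $n_i(f-u)^+/\tau$ in state $r$. The roads are as follows.

- One road is free. A message may thus use a road exactly when its expected cost there is at most one.
- Let $\ell_r(\mu)=n_i\mu(r)$. There is one *belief road* for each functional $\ell_r$, and two for each functional $\mu\mapsto\pm(\mu-\sum_r\ell_r(\mu)\mu_r)(\omega)$. The road of a functional $\ell$ has a flow-independent cost with expectation $1+\zeta(\zeta-\ell(\mu))$ under belief $\mu$. It also has walls at $\kappa$ for all roles.
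- The *census road* of slot $i$ has toll $2$ for the roles of other slots. It costs $(f-p_B)^+$ in each session $B\ne O_i$ that $i$ attends.
- Each test has a road with toll $0$ for writers, $1-\tau(1-\delta)|W|/n_j$ for readers, and $2$ for all other roles. It has walls at $\xi/n_j$ for readers, and a term $\tau f/p_{\{\omega\}}$ in each state $\omega\in W$. In the states of $B$ it has a *ramp*
$$\xi\min\{1,\ (f/p_B-1+\delta)^+/\delta^3\}.$$

Put $v(\rho)=\kappa+\frac\xi n\sum_{\rm tests}\rho(L')$.

*The halting case.* Take $Z$ as in Example 10, and let $\rho$ be the law of $\chi_z$ for uniform $z$. The planner draws a session and a uniform $z\in Z$, and splits the drivers evenly among the attending slots. Slot $i$ is told $(i,x_i)$. In session $\{q\}$ we take $(x_1,x_2,x_3)=(z,q_1z,q_2q_1z)$, and otherwise $x_i=z$. In session $O_i$, the state is $(i,\chi_z)$.

The message $(i,z)$ has probability $n_i/(n|Z|)$ and posterior $\mu_{(i,\chi_z)}$. It can use only one belief road, with weight at most $\kappa+\tau$, and only one census road, at no cost.

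In each test, reader and writer messages are matched bijectively, and a reader meets its match in every state of $W$. A reader puts weight at most $\xi/n_j+\tau$ on the test road. It can put none if its match puts more than $1-\delta$. A writer's expected cost is $O(\tau)$, plus at most $\xi/n_i$ if it puts more than $1-\delta$. Each matched pair thus contributes at most $(\xi+O(\tau))/(n|Z|)$, and the policy costs at most $v(\rho)+O(\xi\delta)$.

As in A.5, $\rho$ can be replaced by a member of a fixed finite list, using a publicly announced branch of probability $\tau$. Every equilibrium costs at most one on that branch, so the bound persists.

*The converse.* Suppose that, for some $\rho$, a policy has
$$\Psi_1(\pi)\le v(\rho)+\xi\sqrt\delta.\tag{5}$$
Write $\approx$ for an error $O(\delta^t)$ with an absolute exponent $t>0$. We construct, on subsets of the message set, an $\eta$-coherent law with $\eta\approx0$. For $\delta$ computably small, Lemma 11 and the arguments of A.6 then prove the theorem, with accuracy $\xi\sqrt\delta/4$.

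*Step 1: messages have roles.* Call a belief road *open* to a posterior $\mu$ if $\ell(\mu)\ge\zeta$. If none of the doubled roads is open, then $\mu=\sum_r\ell_r(\mu)\mu_r+O(\zeta)$. So at least one belief road is always open, and if only one is, then $\mu=\mu_r+O(\zeta)$ for some $r$. In that case we say that the message has role $r$. Let $X_i$ be the set of messages with a role in slot $i$.

Let each message put weight $\kappa$ on each open belief road. Messages in $X_i$ put the rest on census road $i$, and the others put it on the free road. This profile is a $1$-BRUE, so it costs at most $\kappa+O(\xi)$. Hence messages without a role have probability $O(\kappa)$, and the census roads contribute $O(\xi)$.

The share $\sigma(X_i\mid s)$ of an attending slot therefore exceeds $p_B$ by only $O(\kappa)$ in mean. These shares sum to one up to $O(\kappa)$ in mean, so
$$\mathbb E\big[|\sigma(X_i\mid s)-p_B|\mathbf 1_B\big]=O(\kappa).$$
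The posteriors also show that role $(i,\chi)$ has probability $n_i\rho(\chi)/n+O(\kappa)$.

For $i$ attending $B$, restrict the measure $n\,\mathbb P(s,x)$ to session $B$ and to $X_i$. Its marginals are within $O(\kappa)$ of $\mathbb P_B=\mathbb P(\cdot\mid B)$ and $\mathbb P_i=\mathbb P(\cdot\mid X_i)$. Repair it into a coupling, and let $U_i^B$ be the Markov operator from functions of messages to functions of scenarios.

For a test, let $K^W$ be the average of $(U_j^\omega)^*U_i^\omega$ over $\omega\in W$. Suppose $X_i$ puts weights $y$ on a road, generating flow $f$. Up to $O(\kappa)$ in $L^1$, we then have $f/p_B=U_i^By$ in session $B$, and the expectation of $\mathbf 1_Wf/p_{\{\omega\}}$ given a message of $X_j$ is $(|W|/n_j)K^Wy$.

*Step 2: running a test.* We identify sets of labels with the corresponding sets of messages. Fix a test, a number $u\in[0,1]$, and $\phi:X_i\to[0,1]$ vanishing outside $L$. Keep the weights on the belief roads and empty the census roads. On every other test road, let each reader put weight $\xi/n_j$. On the chosen road, let the writers put
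$$y=1-\delta+\tfrac\delta2(\phi-u).$$
All unused weight goes to the free road. For small $\delta$, these choices are feasible and have expected cost at most one.

Even if all readers also put $\xi/n_j$ on the chosen road, their expected cost there is at most
$$1+\frac{\tau|W|}{n_j}\Big(\frac\delta2(K^W\phi-u)+e\Big),\qquad\|e\|_1=O(\kappa).$$
The walls are covered by $e$: writers meet them with probability $O(\zeta)$, so they add $O(\zeta/\tau)$ in mean. By Markov's inequality, all readers with $K^W\phi\le u-\delta$ may enter, except for a set of measure $O(\delta)$. We let them do so.

Next, $U_i^B\mathbf 1_L$ is within $O(\kappa)$ in $L^1$ of an indicator function, because either $L=\Lambda$ or $B=O_i$. It also dominates $U_i^B\phi$. Outside a set of scenarios of measure $O(\delta)$, the inequality $U_i^B\phi>u+\delta$ therefore implies $U_i^B\mathbf 1_L\ge1-\delta^3$ and
$$f/p_B\ge1-\delta+\delta^2/2-2\delta^3.$$
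In these scenarios the ramp equals $\xi$.

We add the contributions of the belief roads, the readers' tolls and this ramp. Comparing the total with (5) gives
$$\mathbb P_B(U_i^B\phi>u+\delta)\le\mathbb P_j\big(L'\cap\{K^W\phi>u-\delta\}\big)+O(\sqrt\delta).\tag{6}$$

*Step 3: coherence.* Integrating (6) against $2u\,du$ gives
$$\|U_i^B\phi\|_2^2\le\|\mathbf 1_{L'}K^W\phi\|_2^2+O(\sqrt\delta).$$
For tests of type 4, the two functions have the same mean, so integrating against $(2-2u)\,du$ gives the reverse inequality. Hence $\|U_i^q\phi\|_2\approx\|U_i^{O_i}\phi\|_2$ for all $q$. By polarization, $(U_i^q)^*U_i^q$ is independent of $q$ up to $\approx$.

Put $K_i^q=(U_{i+1}^q)^*U_i^q$. For tests of types 1–3, the two ends of the chain
$$\|\mathbf 1_{L'}K^W\phi\|_2^2\le\|K^W\phi\|_2^2\le\frac1{|W|}\sum_{q\in W}\|K_i^q\phi\|_2^2\le\frac1{|W|}\sum_{q\in W}\|U_i^q\phi\|_2^2$$
now agree up to $\approx$. The first two near-equalities give
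$$K_i^q\phi\approx\mathbf 1_{L'}K^W\phi\qquad(q\in W).\tag{7}$$
For type 1, the third gives $U_{i+1}^q(U_{i+1}^q)^*U_i^q\approx U_i^q$, because $U_{i+1}^q(U_{i+1}^q)^*$ is a positive semidefinite contraction. For all $q,q'\in Q$ it follows that
$$(K_i^q)^*K_i^qK_{i-1}^{q'}\approx(U_i^q)^*U_i^qK_{i-1}^{q'}\approx(U_i^{q'})^*U_i^{q'}K_{i-1}^{q'}\approx K_{i-1}^{q'}.\tag{8}$$

Now draw $q$ uniformly, then $s\sim\mathbb P_{\{q\}}$, and then $x_1,x_2,x_3$ independently from the repaired couplings given $s$. Define $k_1=\chi(1)$ and $k_2=\chi(q_1)$, where $\chi$ is the label of $x_1$.

Condition (C1) holds exactly, as does (C2) for $i=1,3$. For $i=2$, (C2) follows from (7) for type 2 with $\phi=\mathbf 1_L$.

If $m$ is as in (C3), it is an average of functions $K_{i-1}^{q'}\phi$, so (8) gives
$$\mathbb E\big[(m(x_i)-K_i^qm(x_{i+1}))^2\mid q\big]=\|m\|_2^2-\|K_i^qm\|_2^2\approx0.$$
Together with (7) for type 1, this proves (C3) for the events $\{q_i=a\}$.

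Finally, take $i=1$ and $u=K_1^{(1,1,1)}m$. Apply (7) for type 3 to $\mathbf 1_{L_a}$ and $\mathbf 1_{L_a}m$, and expand the square in
$$\mathbb E\big[\mathbf 1_{L_a}(x_1)(m(x_1)-u(x_2))^2\mid q\big].$$
Its value for $q_1=a$ agrees up to $\approx$ with its value for $q=(1,1,1)$, which is $\approx0$. This proves (C3) for $\{k_1=k_2\}$. ∎
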